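# Optimal Online Learning over Lossy Networks via Anchored ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that train a common model on streaming data must cope with drifting costs, asynchrony, lost packets and inexact updates. For convex problems with a $\gamma$-metric subregular ADMM operator, the analysis of DOT-ADMM by Bastianello, Deplano, Franceschelli and Johansson gives the rate $1-\Theta(p/\gamma^2)$ and the mean tracking error $O(\gamma^2(\nu+\varsigma)/p)$. Here $p$ is the arrival probability, $\nu$ the error level and $\varsigma$ the drift. We show that an anchored variant, with the same communication load, replaces $\gamma^2$ by $\gamma$ in both bounds. No distributed algorithm can improve this order, and no tuning of DOT-ADMM reaches it. When $\gamma$ is unknown, only logarithmic factors are lost. We also obtain tracking guarantees without metric subregularity, which cover logistic and robust regression.

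## I. Introduction

In many networked systems, each agent receives its own stream of data, and all agents must agree on a model that fits the streams together. The best model changes while it is being computed. The quantity of interest is therefore the distance at which the network can follow it.

The main theorem of [1] bounds this distance for the Distributed Operator Theoretical Alternating Direction Method of Multipliers (DOT-ADMM). It allows random packet arrivals and persistent errors, and it uses metric subregularity in place of strong convexity. This paper determines the best bound achievable in that setting, up to absolute constants.

### A. Remaining challenges in online learning over networks

*1) Poor conditioning:* The subregularity constant $\gamma$ reflects both the data and the graph. On a path it can be proportional to the number of agents, so a factor $\gamma^2$ is expensive.

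*2) Unknown conditioning:* The agents rarely know $\gamma$. Restart tests based on a global residual are also hard to implement over unreliable links.

*3) Losses with bounded gradients:* For the logistic and Huber losses, subregularity holds only near the solutions. Random disturbances repeatedly push the iterates out of that region.

### B. Review of the state-of-the-art

Relaxed ADMM over lossy networks was analyzed in [2], using the random block-coordinate theory of [3]. For time-varying inexact operators, [4], [5] bound the average residual of averaged maps and the tracking error of contractions. The closest work to ours is [1], which bounds the tracking error without contractivity. Recent analyses of randomized methods under error bounds [6], [7] concern static problems.

For static deterministic problems, restarted averaging and restarted Halpern iterations [8] are known to reduce $\gamma^2$ to $\gamma$ [9]–[11]. For static operators, accelerated residual bounds are also available with random coordinates [12] and with inexact evaluations [13]. For centralized, smooth and strongly convex problems, optimal tracking is obtained in [14] by keeping the cost fixed for several steps.

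We borrow that device from [14], anchoring from [8], restarting at an average from [9], and a probability-weighted norm from [3]. Each window of our method is an inexact proximal point step [15]. The key new fact is that all windows are nonexpansive in mean square in one common norm, whatever their length. This is what lets us combine time scales and dispense with global regularity.

### C. Main contributions

The table lists orders of magnitude for a fixed penalty parameter.

| | Time constant | Mean asymptotic error |
|---|---|---|
| DOT-ADMM [1] | $\gamma^2/p$ | $\gamma^2(\nu+\varsigma)/p$ |
| Theorem 1, integrable errors | $\gamma/p$ | $\gamma(\nu+\varsigma)/p$ |
| Theorem 1, square-integrable errors independent of the arrivals | $\gamma/p$ | $\gamma(\nu+\varsigma/p)$ |
| Lower bound (Theorem 4) | $\gamma/p$ | $\gamma(\nu+\varsigma/p)$ |

We also prove the following.

- If $\gamma$ is unknown, the upper bounds hold with $\gamma(1+\log\gamma)^{1+\epsilon}$ in place of $\gamma$ (Theorem 2). For non-adaptive methods, $\epsilon=0$ is impossible (Proposition 1).
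- An error bound at a single radius suffices for tracking from every initial condition (Theorem 3).
- The drift term $\gamma^2\varsigma/p$ is unavoidable for DOT-ADMM itself (Theorem 4).
- The almost sure bound stated in [1, Theorem 1(ii)] cannot hold for any algorithm under drift and packet losses (Theorem 4). We prove a time-averaged replacement (Theorem 1).

### D. Outline

Section II states the problem. Section III presents the algorithms and the results, discusses them, and derives the upper bounds from a general theorem on stochastic operators. Section IV treats regression problems, and Section V concludes. The remaining proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*1) Networks and graphs:* The $n\ge2$ agents form a connected undirected graph. Agent $i$ has neighbor set $\mathcal N_i$ and degree $\eta_i$. There are $m=\sum_i\eta_i$ directed links $\ell=(i,j)$. Self-loops are allowed, although our examples have none.

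*2) Operator theory:* We write $\|\cdot\|$ for the Euclidean norm, $d_{\mathcal X}$ for the distance to a set $\mathcal X$, and $\operatorname{fix}(\mathsf N)$ for the set of fixed points of $\mathsf N$.

**Definition 1.** Let $\gamma\ge1$ and $r>0$. An operator $\mathsf N$ has a *$(\gamma,r)$-error bound* if
$$\|z-\mathsf Nz\|\le r/\gamma\quad\Longrightarrow\quad d_{\operatorname{fix}(\mathsf N)}(z)\le r .$$
It is *$\gamma$-metric subregular* if this holds for all $r>0$. Equivalently, $d_{\operatorname{fix}(\mathsf N)}(z)\le\gamma\|z-\mathsf Nz\|$ for all $z$.

### B. Problem formulation

At time $k$ the network seeks a point in the solution set $\mathcal X_k^\star$ of
$$\min_{x_1,\dots,x_n\in\mathbb R^q}\ \sum_i f_{i,k}(x_i)\quad\text{s.t. } x_i=x_j\ \text{ for } j\in\mathcal N_i .$$

**Assumption 1.** The costs $f_{i,k}$ are deterministic, proper, lower semicontinuous and convex.

Fix a penalty $\rho>0$. For link variables $z=(z_{ij})$, define
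$$\mathsf F_{i,k}(z)=\arg\min_x\Big\{f_{i,k}(x)+\frac1{2\rho}\sum_{j\in\mathcal N_i}\|\rho x-z_{ij}\|^2\Big\},\qquad [\mathsf N_kz]_{ij}=2\rho\,\mathsf F_{j,k}(z)-z_{ji}.$$
DOT-ADMM applies $\mathsf T_k=(1-\alpha)\mathsf{Id}+\alpha\mathsf N_k$, with $\alpha\in(0,1)$, on the links whose packets arrive. Its output is $\mathsf F_k(z(k-1))$. Note that $\mathsf N_k$ is $\gamma$-metric subregular exactly when $\mathsf T_k$ is $(\gamma/\alpha)$-metric subregular. We write $d_k=d_{\operatorname{fix}(\mathsf N_k)}$.

**Assumption 2.** Each $\mathsf N_k$ has a fixed point, and $d_k\le d_{k-1}+\varsigma$ everywhere.

We use two standard facts [2]. First, $\mathsf N_k$ is nonexpansive. Indeed, it is a permutation composed with the reflected proximal maps of the convex functions that equal $\rho f_{i,k}(x)$ at $(\rho x,\dots,\rho x)$ and $+\infty$ elsewhere. Second,
$$\rho\, d_{\mathcal X_k^\star}(\mathsf F_k(z))\le d_k(z). \tag{1}$$
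This holds because $\mathsf F_k$ is $1/\rho$-Lipschitz and maps fixed points to solutions. At a fixed point, $z_{ij}+z_{ji}=2\rho x_j$ forces consensus, and the subgradients $\sum_j(z_{ij}-\rho x_i)\in\partial f_{i,k}(x_i)$ sum to zero.

**Remark 1.** Assumption 2 is implied by hypothesis (i) of [1, Theorem 3], from which [1, Theorem 1] is deduced. The latter is phrased in terms of the drift $\sigma$ of the minimizers, but $\sigma$ alone does not suffice. Take two agents, $\rho=1$, perfect links, and the costs $\frac12(x\mp(-1)^k)^2$. Then $\sigma=0$ and each $\mathsf N_k$ is constant, yet DOT-ADMM gives $|x_1(k)|\to1/(2-\alpha)$. We therefore compare results in terms of $\varsigma$. Corollary 1 gives a bound involving $\sigma$.

## III. Proposed Algorithm and Convergence Results

DOT-ADMM mixes each incoming packet with the current value of $z_{ij}$. We mix it with an *anchor* $a_{ij}$, the average of $z_{ij}$ over the previous window of $K$ steps. Within a window, the costs are held fixed.

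> **Algorithm 1: Anchored DOT-ADMM**
>
> **Input:** $z(0)$, $\rho>0$, a lower bound $p$ on the arrival probabilities, and an integer $K\ge4/p$. Set $\lambda=4/(pK)$ and $a(0)=z(0)$.
>
> **For** $k=1,2,\dots$, with $t$ the largest multiple of $K$ smaller than $k$:
> 1. Each active agent $i$ sends $y_{i\to j}=2\rho\mathsf F_{i,t}(z(k-1))-z_{ij}(k-1)$ to each neighbor $j$.
> 2. If agent $i$ receives $y_{j\to i}+e_{ij}(k)$, it sets $z_{ij}(k)=\lambda a_{ij}(k-1)+(1-\lambda)(y_{j\to i}+e_{ij}(k))$. Otherwise $z_{ij}$ is unchanged.
> 3. If $K$ divides $k$, then $a_{ij}(k)=\frac1K\sum_{l=k-K}^{k-1}z_{ij}(l)$. Otherwise $a_{ij}$ is unchanged.
>
> **Output:** $x_i(k)=\mathsf F_{i,k}(a(k))$.

The vector $e(k)$ stacks the computation and transmission errors of all links. Let $\beta_\ell(k)\in\{0,1\}$ indicate an arrival on link $\ell$. Let $\mathcal F_k$ be generated by the arrivals and errors up to time $k$.

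**Assumption 3.** The vector $\beta(k)$ is independent of $\mathcal F_{k-1}$, and $\mathbb P[\beta_\ell(k)=1]=p_\ell\ge p>0$. Different links may be dependent.

We consider two error models. The first contains that of [1].

**Assumption 4.** $\mathbb E\|e(k)\|\le\nu$.

**Assumption 5.** The vector $\beta(k)$ is independent of $(\mathcal F_{k-1},e(k))$, and $\mathbb E[\|e(k)\|^2\mid\mathcal F_{k-1}]\le\nu^2$.

Throughout, $z(0)$ is deterministic and
$$\varepsilon(k)=d_{\mathcal X_k^\star}(x(k)),\qquad \Delta_0=d_0(z(0)),\qquad \delta=\begin{cases}\nu+\varsigma&\text{under Assumption 4,}\\ p\nu+\varsigma&\text{under Assumption 5.}\end{cases}$$

### A. Convergence results

**Theorem 1 (Optimal linear convergence).** Let Assumptions 1–3 and either Assumption 4 or 5 hold. Suppose that every $\mathsf N_k$ is $\gamma$-metric subregular, and run Algorithm 1 with $K\ge128\gamma/p$.

i) For all $k$,
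$$\mathbb E[\varepsilon(k)]\le\frac1\rho\Big[\frac98\Big(\frac78\Big)^{\lfloor k/K\rfloor}\Delta_0+10K\delta\Big]. \tag{2}$$

ii) Under Assumption 5, the right side of (2) also bounds $\mathbb E[\varepsilon(k)^2]^{1/2}$, and almost surely
$$\limsup_{k\to\infty}\frac1k\sum_{l<k}\varepsilon(l)\le\frac{10K\delta}{\rho}.$$

The choice $K=\lceil128\gamma/p\rceil$ gives the entries in the table.

**Corollary 1 (Slowly moving minimizers).** In Theorem 1, suppose also that $d_{\mathcal X^\star_k}\le d_{\mathcal X^\star_{k-1}}+\sigma$. Sample the costs only once every $M$ windows. For $\tau\ge1$ and $\tau MK\le k<(\tau+1)MK$, output $\mathsf F_{(\tau-1)MK}(a(\tau MK))$. Then
$$\limsup_{k\to\infty}\mathbb E[\varepsilon(k)]\le\frac{9K}\rho\Big(\nu+M\big(\tfrac78\big)^M\varsigma\Big)+2MK\sigma .$$

For $\sigma>0$ and a suitable $M$, the drift $\varsigma$ thus enters only through the factor $\log(2+\varsigma/(\rho\sigma))$.

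To remove the need to know $\gamma$, we interleave copies of Algorithm 1 that pass their states from long to short time scales. Such hand-overs appear in the restart scheme of [16] for static minimization.

Fix a nondecreasing $h:[1,\infty)\to[1,\infty)$ with $h(2t)\le2h(t)$ and
$$\int_1^\infty\frac{dt}{t\,h(t)}<\infty. \tag{3}$$
An example is $h(t)=(2+\log t)^{1+\epsilon}$ with $0<\epsilon\le1$. By (3), $H=\sum_{j\ge0}1/h(2^j)$ is finite. Let $P_j$ be the smallest power of two with $P_j\ge2Hh(2^j)$, and set
$$K_j=2^j\lceil128/p\rceil,\qquad L_j=16P_jK_j .$$
Since $P_j$ divides $P_{j+1}$ and $\sum_j1/P_j\le\frac12$, we can greedily choose one even residue class modulo each $P_j$ so that the classes are disjoint.

> **Algorithm 2: Multiscale anchored DOT-ADMM**
>
> Level $j\ge0$ uses the steps in its residue class, and a base level uses the odd steps. A window of length $K_j$ uses $\lambda=4/(pK_j)$. Pairs $(z,a)$ are stored and loaded locally, and storing precedes loading at equal times.
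>
> **Base level.** At each time $2^s$, $s\ge1$, sample the costs and load $(z(0),z(0))$. For each $j$ in turn, run $\lfloor2^s/(P_jK_j)\rfloor$ windows of length $K_j$. This takes at most $2^{s-1}$ odd steps. Store the result at time $2^{s+1}$.
>
> **Level $j$.** At each time $t=L_j,2L_j,\dots$, sample the costs. Load the latest pair stored by level $j+1$, or by the base level if level $j+1$ has stored none. Run 16 windows of length $K_j$, and store the result at time $t+L_j$.
>
> **Output:** $x(k)=\mathsf F_k(a)$, where $a$ is the latest anchor stored by level 0, or $z(0)$ if there is none.

**Theorem 2 (Unknown subregularity constant).** Let Assumptions 1–3 and either Assumption 4 or 5 hold. There is a constant $C_h$, depending only on $h$, with the following property. For every $\gamma$ such that all $\mathsf N_k$ are $\gamma$-metric subregular, Algorithm 2 satisfies
$$\mathbb E[\varepsilon(k)]\le\frac1\rho\Big[2e^{-k/(10L)}\Delta_0+16L\delta\Big]\quad\text{for all }k,\qquad L=C_h\frac{\gamma h(\gamma)}p .$$

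**Theorem 3 (Tracking without metric subregularity).** Let Assumptions 1–3 and 5 hold. Suppose that every $\mathsf N_k$ has a $(\gamma,r)$-error bound for one fixed $r$. If $K\ge128\gamma/p$ and $2K\delta\le r$, then Algorithm 1 has the following properties for every $z(0)$.

i) $\limsup_k\frac1k\sum_{l<k}\mathbb E[\varepsilon(l)]\le114r/\rho$.

ii) For all $k\ge1$ and $s>2$,
$$\mathbb P[\varepsilon(k)>sr/\rho]\le\frac{225}{s-2}+2\Big(\frac{K\Delta_0}{rk}\Big)^2.$$

iii) If $\delta=0$ and the error bound holds at all radii up to $r$, then almost surely $\varepsilon(k)=O((7/8)^{k/K})$.

For the lower bounds, a *distributed algorithm* is any rule, possibly randomized, by which each agent computes packets and outputs from its past and present costs and the packets it has received. Packets may have any size and travel one link per step. The graph and the constants $\gamma,p,\rho,\nu,\varsigma$ may be known to all agents.

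**Theorem 4 (Lower bounds).** There is an absolute constant $c>0$ such that the following holds for all $\gamma\ge20$, $p\in(0,1]$, $\rho>0$ and $\nu,\varsigma\ge0$. Every instance below is defined on a path, satisfies Assumptions 1–5, and has $\gamma$-metric subregular operators.

i) For every distributed algorithm and every $k\le c\gamma/p$, some static error-free instance has $\mathbb E[\varepsilon(k)]\ge\Delta_0/(6\rho)>0$.

ii) For every distributed algorithm, some error-free instance has $\limsup_k\mathbb E[\varepsilon(k)]\ge c\gamma\varsigma/(p\rho)$. If the algorithm accesses the costs only through inexact evaluations of $\mathsf F_{i,k}$, some static instance has $\limsup_k\mathbb E[\varepsilon(k)]\ge c\gamma\nu/\rho$.

iii) If $p<1$ and $\varsigma>0$, then for every distributed algorithm some error-free instance has $\limsup_k\varepsilon(k)=\infty$ almost surely.

iv) For DOT-ADMM with any $\alpha\in(0,1)$, some error-free instance has $\liminf_k\mathbb E[\varepsilon(k)]\ge c\gamma^2\varsigma/(\alpha p\rho)$.

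*Proof.* See Appendix B. ∎

Call a method *non-adaptive* if it has the following form on static problems without losses or errors. Its output is $x(k)=\mathsf F(a(k))$, where $a(k)$ is built from $z(0)$ by at most $k$ applications of $\mathsf N$ and by affine combinations with real coefficients fixed in advance. DOT-ADMM and Algorithms 1 and 2 are non-adaptive.

**Proposition 1 (Necessity of (3)).** Let $h$ be positive and nondecreasing. Suppose that a non-adaptive method satisfies $\varepsilon(k)\le Ce^{-k/(\gamma h(\gamma))}\Delta_0$ for all $k$, all $\gamma$, and all static, lossless, error-free, $\gamma$-metric subregular instances. Then (3) holds.

*Proof.* See Appendix C. ∎

### B. Discussion of the results

*1) Convergence rate and error bounds:* In our notation, with $p=\min_\ell p_\ell$, the rate $\mu$ of [1] satisfies $1-\mu\le\alpha(1-\alpha)p/\gamma^2$. Theorem 1 gains a factor of order $\gamma$ in both the time constant and the error. It also removes the prefactor $(\max_\ell p_\ell/\min_\ell p_\ell)^{1/2}$ of [1, Theorem 3]. Under Assumption 5, Theorem 4(i)–(ii) shows that the time constant and both error terms are optimal. By Theorem 4(iv), a change of algorithm is necessary to achieve this.

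*2) Almost sure bounds:* Arbitrarily long outages occur with probability one, and the solution keeps moving while they last. The minimizers in Theorem 4(iii) have bounded drift, so that result rules out the finite bound on $\limsup_k\varepsilon(k)$ stated in [1, Theorem 1(ii)].

*3) Implementation:* Both algorithms send at most one vector per link and step, and no agent waits for another. Unlike DOT-ADMM, they need a common time index, the bound $p$, and a copy of the sampled costs. Reading an output costs one more proximal evaluation. Algorithm 1 stores two extra vectors per link, and Algorithm 2 stores $O(\log k)$ states and cost samples. The constants are not optimized, so the guaranteed gain concerns large $\gamma$.

### C. Proofs of the results

The upper bounds rest on a result about one window of an arbitrary nonexpansive operator $\mathsf N$ that has fixed points. For a pair $\zeta=(z,a)$, define
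$$|z|^2=\frac p4\sum_\ell\frac{\|z_\ell\|^2}{p_\ell},\qquad\|\zeta\|_*^2=|z|^2+\|a\|^2,\qquad D(\zeta)=\min_{u\in\operatorname{fix}(\mathsf N)}\|\zeta-(u,u)\|_* .$$
These quantities do not depend on $K$. Since $|z|\le\frac12\|z\|$, we have $\|(v,v)\|_*\le\frac98\|v\|$. Writing $D_k$ for $D$ when $\mathsf N=\mathsf N_k$, we get
$$d_k(a)\le D_k(z,a),\qquad D_k(z,z)\le\tfrac98d_k(z),\qquad D_k\le D_{k-1}+\tfrac98\varsigma. \tag{4}$$

A window starts from an $\mathcal F_t$-measurable pair $\zeta=(z_0,a)$ and uses $K\ge4/p$ deterministic steps after time $t$. Let $B_l$ be the coordinate projection onto the links with an arrival at the $l$-th of these steps, and let $e_l$ be the error at that step. With $\lambda=4/(pK)$, the window computes
$$z_l=z_{l-1}+B_l\big(\lambda a+(1-\lambda)(\mathsf Nz_{l-1}+e_l)-z_{l-1}\big),\qquad \zeta^+=\Big(z_K,\frac1K\sum_{l=0}^{K-1}z_l\Big).$$
Let $\zeta^\circ$ be the outcome with the same arrivals and no errors. Write $\operatorname{rms}_t(Y)=\mathbb E[Y^2\mid\mathcal F_t]^{1/2}$.

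**Theorem 5 (One window).** Let Assumption 3 hold.

i) $\operatorname{rms}_t(D(\zeta^\circ))\le D(\zeta)$.

ii) If $\mathsf N$ has a $(\gamma,r)$-error bound and $K\ge128\gamma/p$, then
$$\operatorname{rms}_t(D(\zeta^\circ))\le\max\{D(\zeta),16r\}-2r .$$
For the same $K$ and $\gamma$-metric subregular $\mathsf N$, it follows that $\operatorname{rms}_t(D(\zeta^\circ))\le\frac78D(\zeta)$.

iii) Under Assumption 4, $\mathbb E\|\zeta^+-\zeta^\circ\|_*\le K\nu$. Under Assumption 5, $\operatorname{rms}_t(\|\zeta^+-\zeta^\circ\|_*)\le Kp\nu$.

*Proof.* See Appendix A. ∎

In the following proofs, $\theta=\frac78$ and $\bar\delta=\frac98\delta$.

*1) Proof of Theorem 1:* Let $X_\tau=D_{\tau K}(z(\tau K),a(\tau K))$. By (1), (4) and Assumption 2,
$$X_0\le\tfrac98\Delta_0,\qquad\rho\,\varepsilon(k)\le X_{\lfloor k/K\rfloor}+K\varsigma. \tag{5}$$
The function $D$ is 1-Lipschitz for $\|\cdot\|_*$. Hence Theorem 5 and (4) give $\mathbb EX_{\tau+1}\le\theta\,\mathbb EX_\tau+K\bar\delta$. Therefore $\mathbb EX_\tau\le\theta^\tau X_0+9K\delta$, and (5) yields (2).

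Under Assumption 5, Minkowski's inequality gives the stronger recursion
$$\operatorname{rms}_{\tau K}(X_{\tau+1})\le\theta X_\tau+K\bar\delta ,$$
so the same estimate holds in $L^2$. The martingale differences $\xi_{\tau+1}=X_{\tau+1}-\mathbb E[X_{\tau+1}\mid\mathcal F_{\tau K}]$ are then bounded in $L^2$. By the martingale strong law, their averages tend to zero almost surely. Summing $X_{\tau+1}\le\theta X_\tau+K\bar\delta+\xi_{\tau+1}$ gives
$$\limsup_{T\to\infty}\frac1T\sum_{\tau<T}X_\tau\le9K\delta\quad\text{almost surely}.$$
Together with (5), this proves (ii). ∎

*2) Proof of Corollary 1:* Let $Y_\tau=D_{(\tau-1)MK}(z(\tau MK),a(\tau MK))$. By (4) and $M$ applications of Theorem 5,
$$\mathbb EY_{\tau+1}\le\theta^M\big(\mathbb EY_\tau+\tfrac98MK\varsigma\big)+8(1-\theta^M)K\nu .$$
Since $1-\theta^M\ge\frac18$, we get $\limsup_\tau\mathbb EY_\tau\le8K\nu+9KM\theta^M\varsigma$. Now apply (1) to the sampled problem. Its solution set is at most $2MK$ steps old, which adds $2MK\sigma$. ∎

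*3) Proof of Theorem 2:* Let $j_*\ge0$ be minimal with $2^{j_*}\ge\gamma$, and put $L_*=L_{j_*}$. Then $L_*\le C_h\gamma h(\gamma)/p$, so it suffices to prove the bound with $L=L_*$. The assumptions on $h$ give $L_{j+1}/L_j\in\{2,4\}$.

For $k<2L_0$ the claim follows from $\rho\varepsilon(k)\le\Delta_0+k\varsigma$. For $k\ge2L_0$, trace the output back through levels $0,\dots,J$, where level $J$ is the one that loaded from the base level. Let $t_j$ be the loading time of level $j$ in this chain, and set $t_{-1}=k$. These times are deterministic and satisfy
$$t_{j-1}-t_j<2L_j,\qquad L_J\le t_J<2L_{J+1}\le8L_J .$$
In particular, $k<t_J+4L_J\le5t_J$.

Let $E_j$ be the mean of $D_{t_j}$ at the pair loaded by level $j$. Let $E_{-1}$ be the mean of $D_k$ at the output pair.

The base run loaded at time $t_J$ began at a time $2^s>t_J/4$. It therefore contained at least $4k/(5L_*)-1$ windows of length $K_{j_*}$. By Theorem 5, these windows contract by $\theta$ and the others do not expand, up to the errors. Hence
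$$E_J\le\tfrac98\theta^{4k/(5L_*)-1}\Delta_0+t_J\bar\delta\le2e^{-k/(10L_*)}\Delta_0+8L_J\bar\delta .$$
Since $\theta^{16}<\frac18$, the same theorem gives
$$E_{j-1}\le\theta_jE_j+2L_j\bar\delta,\qquad\theta_j=\begin{cases}1,&j<j_*,\\1/8,&j\ge j_*.\end{cases}$$
Moreover, $L_j\prod_{i<j}\theta_i\le2^{-|j-j_*|}L_*$ for every $j$. Unrolling the recursion gives
$$E_{-1}\le2e^{-k/(10L_*)}\Delta_0+(8+6)L_*\bar\delta .$$
Since $14\bar\delta\le16\delta$, the claim follows from (1) and (4). ∎

*4) Proof of Theorem 3:* Define $X_\tau$ as before. Since $K\bar\delta\le r$, Theorem 5 gives
$$\operatorname{rms}_{\tau K}(X_{\tau+1})\le\max\{X_\tau,16r\}-r. \tag{6}$$
Thus $\mathbb EX_{\tau+1}^2\le\mathbb EX_\tau^2-2r\,\mathbb EX_\tau+226r^2$. Summing this and using (5) proves (i).

For (ii) we split according to the last visit to $[0,16r]$, as in [17]. Put $\tau=\lfloor k/K\rfloor$. For $0\le j<\tau$, let $A_j$ be the event that $j$ is the last index below $\tau$ with $X_j\le16r$. Let $A$ be the event that there is no such index.

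On $\{X_i>16r\}$, (6) implies $\operatorname{rms}_{iK}(X_{i+1}+b+r)\le X_i+b$ for every constant $b\ge0$. Applying this backwards from $i=\tau-1$ gives
$$\mathbb E\big[(X_\tau+(\tau-j-1)r)^2\mathbf 1_{A_j}\big]\le\mathbb E\big[X_{j+1}^2\mathbf 1_{\{X_j\le16r\}}\big]\le225r^2,$$
and likewise $\mathbb E[(X_\tau+\tau r)^2\mathbf 1_A]\le X_0^2$. By Markov's inequality,
$$\mathbb P[X_\tau>(s-1)r]\le\sum_{i\ge0}\frac{225}{(s-1+i)^2}+\frac{X_0^2}{(s-1+\tau)^2r^2}.$$
The series is at most $225/(s-2)$, and $s-1+\tau>k/K$. With (5), this proves (ii).

For (iii), apply Theorem 5 at the radius $\min\{X_\tau/16,r\}$. This gives
$$\mathbb E[X_{\tau+1}\mid\mathcal F_{\tau K}]\le X_\tau-\tfrac18\min\{X_\tau,16r\}=:\vartheta_\tau X_\tau,$$
where $\vartheta_\tau=\theta$ whenever $X_\tau\le16r$. Summing shows that $\sum_\tau\min\{X_\tau,16r\}<\infty$ almost surely, so $\vartheta_\tau=\theta$ eventually. The process $X_\tau/\prod_{i<\tau}\vartheta_i$ is a nonnegative supermartingale, hence almost surely bounded. The claim follows from (5). ∎

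## IV. Tutorial Examples: Linear and Logistic Regression

The next result reduces the error bound to a condition on the aggregate cost. We omit the time index. The result applies to online problems whenever its constants are uniform in time.

**Proposition 2.** Let each $f_i$ be convex with a $\Lambda$-Lipschitz gradient, and let $f=\sum_if_i$ have a minimizer.

i) Suppose that $d_{\arg\min f}(y)\le\kappa\|\nabla f(y)\|$ whenever $\|\nabla f(y)\|\le\epsilon_0$. Then $\mathsf N$ has a $(\gamma,r)$-error bound for all $r\le r_0$. The constants $\gamma$ and $r_0>0$ depend only on the graph and on $\rho,\Lambda,\kappa,\epsilon_0$. If $\epsilon_0=\infty$, then $r_0=\infty$.

ii) If all $\nabla f_i$ are bounded and $f$ is not constant, then $\mathsf N$ is not metric subregular.

*Proof.* Put $x=\mathsf F(z)$ and $v=z-\mathsf Nz$. Then
$$v_{ij}=z_{ij}+z_{ji}-2\rho x_j,\qquad\nabla f_i(x_i)=\sum_{j\in\mathcal N_i}(z_{ij}-\rho x_i). \tag{7}$$
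It follows that $v_{ij}-v_{ji}=2\rho(x_i-x_j)$ and $\sum_i\nabla f_i(x_i)=\frac12\sum_{(i,j)}v_{ij}$. By connectedness, both $\|x_i-x_1\|$ and $\|\nabla f(x_1)\|$ are $O(\|v\|)$. When $\|v\|$ is below a fixed multiple of $\epsilon_0$, there is therefore a minimizer $x^\star$ within $O(\|v\|)$ of every $x_i$.

Consider the linear system
$$u_{ij}+u_{ji}=2\rho x^\star,\qquad\sum_{j\in\mathcal N_i}(u_{ij}-\rho x^\star)=\nabla f_i(x^\star).$$
The gradients sum to zero, so a flow on a spanning tree solves it. Every solution is a fixed point of $\mathsf N$. The matrix of the system depends only on the graph, and by (7), $z$ violates the system by $O(\|v\|)$. Hence $d_{\operatorname{fix}(\mathsf N)}(z)=O(\|v\|)$, which proves (i).

For (ii), take $z_{ij}=\rho y$ on all links. By (7), both $x_i-y$ and $v$ are bounded uniformly in $y$. On the other hand, $d_{\arg\min f}(y)$ is unbounded, and by (1) so is $d_{\operatorname{fix}(\mathsf N)}(z)$. ∎

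### A. Linear regression

Here $\nabla f$ is affine, so (i) holds with $\epsilon_0=\infty$. Theorems 1 and 2 apply.

### B. Robust linear regression

For the Huber loss, $\nabla f$ is piecewise affine, so $(\nabla f)^{-1}$ is a polyhedral multifunction. Such multifunctions are locally upper Lipschitz at every point [18]. At the point $0$, this property is exactly the hypothesis of (i).

### C. Logistic regression

Assume that a minimizer exists. The cost depends only on the projection of $y$ onto the span of the features, and its Hessian is positive definite on that span. Convexity along rays from the minimizer then gives $\|\nabla f(y)\|\ge c\min\{d_{\arg\min f}(y),1\}$ for some $c>0$. So (i) applies.

For the last two losses, part (ii) shows that the global subregularity asserted in [1, Propositions 3 and 4] fails unless $f$ is constant. Theorem 3 still applies. With $r=2K\delta\le r_0$, it gives a tracking error of order $\gamma(\nu+\varsigma/p)/\rho$ from every initial condition.

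## V. Conclusions

Anchoring DOT-ADMM reduces its dependence on the subregularity constant from quadratic to linear. The resulting rate and drift error are optimal among distributed algorithms. The same window estimate handles an unknown constant and local error bounds. We leave open whether adaptive methods can avoid the logarithmic loss in Theorem 2, and the optimal dependence on $p$ for merely integrable errors.

## Appendix A: Proof of Theorem 5

Except in the part on integrable errors, all expectations are conditional on $\mathcal F_t$. Since $p/4=1/(\lambda K)$, any vectors $v,g$ that are jointly independent of $B_l$ satisfy
$$\mathbb E|v+B_l(g-v)|^2=\mathbb E|v|^2+\frac1{\lambda K}\mathbb E\big[\|g\|^2-\|v\|^2\big]. \tag{8}$$

*[Nonexpansiveness]* Run two windows with the same arrivals, starting from $\zeta$ and $\zeta'$. The first has either no errors or errors obeying Assumption 5. The second has no errors. The difference $v_l=z_l-z_l'$ satisfies $v_l=v_{l-1}+B_l(g_l-v_{l-1})$, where
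$$g_l=(1-\lambda)(\mathsf Nz_{l-1}-\mathsf Nz'_{l-1})+\lambda c_l,\qquad c_l=a-a'+\frac{1-\lambda}\lambda e_l .$$
By convexity, $\|g_l\|^2\le(1-\lambda)\|v_{l-1}\|^2+\lambda\|c_l\|^2$. So (8) gives
$$\mathbb E|v_l|^2+\tfrac1K\mathbb E\|v_{l-1}\|^2\le\mathbb E|v_{l-1}|^2+\tfrac1K\mathbb E\|c_l\|^2. \tag{9}$$
Summing over $l$ and applying Jensen's inequality to the averages, we obtain
$$\mathbb E\|\zeta^+-\zeta'^\circ\|_*^2\le|v_0|^2+\frac1K\sum_{l=1}^K\mathbb E\|c_l\|^2. \tag{10}$$
Without errors, this reads
$$\operatorname{rms}_t(\|\zeta^\circ-\zeta'^\circ\|_*)\le\|\zeta-\zeta'\|_*. \tag{11}$$
An error-free window leaves $(u,u)$ unchanged for every fixed point $u$, so (i) follows. For $\zeta'=\zeta$, the right side of (10) is at most $(\nu/\lambda)^2=(Kp\nu/4)^2$. This proves the second claim of (iii).

*[Integrable errors]* Under Assumption 4, take $\zeta'=\zeta$ and set
$$Y_l^2=|v_l|^2+\frac1K\sum_{i<l}\|v_i\|^2.$$
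Let $\widetilde Y_l$ be the same quantity with only $e_l$ replaced by zero. The triangle inequality gives $Y_l\le\widetilde Y_l+\|e_l\|$. Conditionally on the past of step $l$, inequality (9) with $c_l=0$ bounds the mean of $\widetilde Y_l^2$ by $Y_{l-1}^2$. Thus $\mathbb EY_l\le\mathbb EY_{l-1}+\nu$. Since $Y_0=0$ and $\|\zeta^+-\zeta^\circ\|_*\le Y_K$, the first claim of (iii) follows.

*[Contraction near the fixed points]* Now let $\lambda\le1/(32\gamma)$, consider the error-free window, and suppose that $D(\zeta)\le16r$. Let $u$ attain the minimum in $D(\zeta)$. Let $w$ be the fixed point of the $(1-\lambda)$-contraction $z\mapsto\lambda a+(1-\lambda)\mathsf Nz$.

From $\|w-u\|\le\lambda\|a-u\|+(1-\lambda)\|w-u\|$ we get $\|w-u\|\le\|a-u\|\le D(\zeta)$. Therefore
$$\|w-\mathsf Nw\|=\lambda\|a-\mathsf Nw\|\le2\lambda D(\zeta)\le r/\gamma ,$$
and the error bound gives $D(w,w)\le\frac98r$.

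Put $y_l=\mathbb E|z_l-w|^2$ and $s_l=\mathbb E\|z_l-w\|^2\ge4y_l$. By (8),
$$y_l\le y_{l-1}-\frac{2-\lambda}Ks_{l-1},\qquad\text{where }2-\lambda\ge\frac{63}{32}.$$
Hence $y_K\le e^{-7}y_0$ and $\frac1K\sum_{l<K}s_l\le\frac{32}{63}y_0$. By the Cauchy–Schwarz inequality,
$$\sqrt{y_0}\le|z_0-u|+\tfrac12\|a-u\|\le\sqrt{5/4}\,D(\zeta).$$
Consequently,
$$\mathbb E\|\zeta^\circ-(w,w)\|_*^2\le\Big(e^{-7}+\frac{32}{63}\Big)\frac54D(\zeta)^2\le\Big(\frac45D(\zeta)\Big)^2 .$$
We conclude that $\operatorname{rms}_t(D(\zeta^\circ))\le\frac45\cdot16r+\frac98r\le14r$.

*[Progress far from the fixed points]* Suppose that $D(\zeta)>16r$, and again let $u$ attain the minimum. Let $\zeta'$ be the point of the segment from $(u,u)$ to $\zeta$ at distance $16r$ from $(u,u)$. By (11) and the previous case,
$$\operatorname{rms}_t(D(\zeta^\circ))\le\|\zeta-\zeta'\|_*+14r=D(\zeta)-2r .$$
Under metric subregularity, choose $r=D(\zeta)/16$, or use (i) if $D(\zeta)=0$. This completes (ii). ∎

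## Appendix B: Proof of Theorem 4

The use of information delay along a path follows [19]. Let $m$ be the largest multiple of 4 not exceeding $\gamma$. Take a path with $n=m/2+1$ agents, independent arrivals of probability $p$, and $z(0)=0$. List the links along a round trip:
$$(w_1,\dots,w_m)=(z_{21},z_{32},\dots,z_{n,n-1},z_{n-1,n},\dots,z_{12}).$$
Set $f_{i,k}=0$ for $i\ge2$. Then $[\mathsf N_kw]_l=w_{l-1}$ for $l\ge2$, and
$$\rho\,\mathsf F_{l+1,k}(w)=\tfrac12(w_l+w_{m-l}),\qquad1\le l\le m/2. \tag{12}$$
We use two costs for agent 1:

- the quadratic $\frac\rho2\|x-b_k\|^2$, for which $[\mathsf N_kw]_1=\rho b_k$;
- the indicator of $\{b_k\}$, for which $[\mathsf N_kw]_1=2\rho b_k-w_m$.

The linear part $S$ of $\mathsf N_k$ satisfies $S^m=0$ in the first case and $S^m=-I$ in the second. So $(I-S)^{-1}$ equals $\sum_{l<m}S^l$ or half of this sum, and its norm is at most $m\le\gamma$. This gives $\gamma$-metric subregularity.

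In both cases the minimizer is $b_k$ and the fixed point is $(\rho b_k,\dots,\rho b_k)$. Thus $b_k$ may move at speed $\omega=\varsigma/(\rho\sqrt m)$. Parts (i)–(iii) use the scalar quadratic cost.

*[Rate and drift]* Let $T=\lfloor n/(4p)\rfloor$, which is at least $\gamma/(32p)$. Consider two instances that differ only during the last $T$ steps up to time $k$, and whose values of $b_k$ are $2b$ apart. Give them the same arrivals and random seeds.

At each step, the difference reaches at most one more agent, and it does so with probability at most $p$. By Markov's inequality, with probability at least $\frac12$ it reaches fewer than $n/2$ agents besides agent 1. On this event at least $n/4$ agents give the same output in both instances, so the two errors sum to at least $\sqrt n\,b$. One of the instances therefore has
$$\mathbb E[\varepsilon(k)]\ge\sqrt n\,b/4\ge\sqrt m\,b/6. \tag{13}$$

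For (i), take $k\le T$ and the constant targets $\pm b$, for which $\Delta_0=\rho\sqrt m\,b$. For the first claim of (ii), move the target at speed $\omega$ in consecutive blocks of length $T$. Choose the direction of each block in turn so that (13) holds at its end with $b=T\omega$. The mean error at these times is at least $T\varsigma/(6\rho)$.

*[Inexact computations]* Take $b_k=0$, and replace the zero costs by $f_i(x)=\pm\epsilon x$, with a common sign and $\epsilon=\nu/(2\sqrt n)$. This leaves $S$ unchanged and shifts $\mathsf F_i$ by $\mp\epsilon/(\rho\eta_i)$. Constant evaluation errors can cancel these shifts, and they give $\|e\|^2\le4n\epsilon^2=\nu^2$.

The two instances are then indistinguishable, while their minimizers are $\mp(n-1)\epsilon/\rho$. Their mean errors sum to at least $(n-1)\nu/\rho$ at every time. This completes (ii).

*[Almost sure divergence]* Split time into blocks so that every length occurs infinitely often. In each block, move the target at speed $\omega$ in a direction given by an independent fair sign.

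In a block of length $T$, agent 1 delivers no packet with probability $(1-p)^T$. In that case the final output of agent 2 does not depend on the sign. So, conditionally on the past, its error is at least $T\omega$ with probability at least $\frac12(1-p)^T$. By the conditional Borel–Cantelli lemma, this happens infinitely often for every $T$, almost surely. Fubini's theorem then provides a deterministic sign sequence for which (iii) holds.

*[DOT-ADMM]* Use the indicator cost in $\mathbb R^2\cong\mathbb C$, with $\rho b_k=Ae^{\mathrm i\phi k}$. Put $\chi=\alpha p\in(0,1)$. The mean state obeys
$$\bar w(k)=(1-\chi)\bar w(k-1)+\chi\,\mathsf N_k\bar w(k-1).$$
The homogeneous part is stable, because $S$ is orthogonal and does not have the eigenvalue 1. Substitution shows that the steady state is
$$\bar w_l(k-1)=\frac{2Ae^{\mathrm i\phi k}g^l}{1+g^m},\qquad\frac1g=1+\frac{e^{\mathrm i\phi}-1}\chi .$$

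As $\phi$ varies, $1/g$ traces a circle in $\{\operatorname{Re}\le1\}$ that surrounds the unit disc and touches it only at 1. Choose $\phi$ with $\arg(1/g)=\pi/m$. Then $\cos(\pi/m)\le|g|<1$, and
$$|e^{\mathrm i\phi}-1|\le\chi\tan\frac\pi m\le\frac{4\chi}m,\qquad0<1+g^m=1-|g|^m\le\frac5m .$$
By the first inequality, $A=\varsigma\sqrt m/(4\chi)$ respects the drift bound.

For $m/4\le l\le m/2$, the numbers $g^l$ and $g^{m-l}$ have moduli at least $\frac34$, and their arguments differ by at most $\pi/2$. So $|g^l+g^{m-l}|\ge1$. By (12), at least $m/4$ agents satisfy
$$\rho\,|\mathbb Ex_{l+1}(k)-b_k|\ge A(m/5-1)\ge Am/10$$
in steady state. Jensen's inequality now gives
$$\liminf_{k\to\infty}\mathbb E[\varepsilon(k)]\ge\frac{Am^{3/2}}{20\rho}=\frac{m^2\varsigma}{80\,\alpha p\rho},$$
which proves (iv). ∎

## Appendix C: Proof of Proposition 1

We reduce the claim to the integral test for fast decreasing polynomials [20], and include a proof of the version needed.

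*[Reduction to polynomials]* Give two agents the indicators of two lines through the origin of $\mathbb R^2$, meeting at an angle $\phi\in(0,\pi/2]$. Then $\rho\mathsf F=\Pi$ is an orthogonal projection, and $\mathsf N=W(2\Pi-I)$, where $W$ swaps the two links. The operator $\mathsf N$ is orthogonal with eigenvalues $\pm e^{\pm\mathrm i\phi}$, so it is $(2/\phi)$-metric subregular. The method outputs $\mathsf F(Q_k(\mathsf N)z(0))$, where $Q_k$ is a real polynomial with $\deg Q_k\le k$ and $Q_k(1)=1$.

If $\mathsf Nv=\mu v$, then $v^*(2\Pi-I)v=\mu\,v^*Wv$. Both quadratic forms are real and $\mu$ is not, so both vanish. Hence $\|\Pi v\|^2=\|v\|^2/2$. A real matrix and its complexification have the same norm, so the assumed bound yields
$$|Q_k(\pm e^{\pm\mathrm i\phi})|\le C'e^{-k\psi(\phi)},\qquad\psi(\phi)=\frac\phi{2h(2/\phi)},\qquad C'=\sqrt2\rho C .$$

*[Integral test]* The function $U(w)=\log|Q_k(e^{\mathrm iw})/C'|$ is subharmonic on $\mathbb C$ and nonpositive on $\mathbb R$. Apply the Poisson inequality to $Q_k(e^{\mathrm iw})$ in the upper half-plane and to $e^{-\mathrm ikw}Q_k(e^{\mathrm iw})$ in the lower one. Each is bounded and analytic there. For non-real $w$ with $|w|=\epsilon<1$, we obtain
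$$U(w)\le k|\operatorname{Im}w|+\frac{|\operatorname{Im}w|}\pi\int_{\mathbb R}\frac{U(\phi)\,d\phi}{|\phi-w|^2}\le k|\operatorname{Im}w|\Big(1-\frac{I_\epsilon}{4\pi}\Big),\qquad I_\epsilon=\int_\epsilon^1\frac{\psi(\phi)}{\phi^2}\,d\phi .$$
The second inequality uses $|\phi-w|\le2\phi$ for $\phi\ge\epsilon$. Averaging over the circle $|w|=\epsilon$ gives
$$-\log C'=U(0)\le\frac{2k\epsilon}\pi\Big(1-\frac{I_\epsilon}{4\pi}\Big).$$
Letting $k\to\infty$ shows that $I_\epsilon\le4\pi$. Letting $\epsilon\to0$ and substituting $t=2/\phi$ gives $\int_2^\infty dt/(t\,h(t))\le8\pi$, which implies (3). ∎
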